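\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\biboptions{authoryear}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\cont}{cont}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\coeff}{coeff}
\DeclareMathOperator{\res}{res}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathbb{D}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Oc}{\mathcal{O}_c}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Cylindrical Algebraic Decomposition with Equational Constraints: A Short Proof by Test Discs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
England, Bradford and Davenport gave an algorithm for Cylindrical Algebraic Decomposition (CAD) that exploits several primitive Equational Constraints (ECs) in both projection and lifting. Their main theorem says that the output is truth-invariant for the input formula, unless a lifting polynomial is nullified and failure is reported. Its proof rests on three theorems of McCallum about order-invariance, and through them on Zariski's equisingularity theory.

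We give a short proof from first principles. The induction attaches a small complex disc to each point of a cell, and extends these discs by one coordinate at each lift. It needs only the argument principle, Cauchy's formula and the coverings of a punctured disc.

The proof makes no use of the discriminants or coefficients of non-constraint polynomials. It therefore also validates Collins' fully restricted projection at every level, with the same provisos. We recover the cell bound of England et al., with a corrected count of the ECs. For the fully restricted projection we also obtain the saving in degree: if $\ell$ equations leave finitely many complex values for the last $\ell$ of $n$ variables, then with suitable ECs any CAD returned has size doubly exponential only in $n-\ell$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

\subsection{Cylindrical algebraic decomposition}

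A Cylindrical Algebraic Decomposition (CAD) partitions $\R^n$ into finitely many cells, built up one coordinate at a time. \citet{Collins1975} showed how to compute one on whose cells given polynomials have constant sign, and used it for quantifier elimination. The number of cells can be doubly exponential in $n$ \citep{DH88}. To study a single formula it is enough that its truth value be constant on each cell. Such a CAD is called \emph{truth-invariant}, and it may be much smaller.

\subsection{Equational constraints}

\begin{definition}
Let $\phi$ be a Boolean combination of sign conditions on polynomials in $\Z[x_1,\dots,x_n]$. An \emph{Equational Constraint} (EC) for $\phi$ is a polynomial equation that holds at every real point satisfying $\phi$.
\end{definition}

\citet{Collins1998} proposed that, given an EC, projection should keep only what concerns the constraint polynomial: its coefficients, its discriminant and its resultants with the other polynomials. \citet{McCallum1999} justified this \emph{fully restricted} projection for the first step. For later steps \citet{McCallum2001} introduced a larger, \emph{semi-restricted} operator.

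\citet{EBD20}, cited below as EBD, corrected that operator and combined it with a reduced lifting phase. Their main theorem (Theorem 4 there) is that the resulting algorithm is correct. They go on to bound its output, and to argue that each EC lowers the double exponent by one.

The proof in EBD keeps track of the order of vanishing of every projection polynomial on a cell. It calls on three theorems of \citet{McCallum1998,McCallum1999}, whose analytic core is the equisingularity theory of \citet{Zariski1965}. The theorem for an EC assumes constant order but delivers only constant sign. Hence order-invariance has to be restored at the intermediate levels, by means of further discriminants and coefficients, and the induction splits into four cases.

These additions have a price. \citet{DEMU23} point out that the discriminants leave the growth of degrees uncontrolled. \citet{DEM26} record that only the semi-restricted operator had been validated in general, and they justify a second fully restricted step under additional assumptions.

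\subsection{Contribution and plan}

We prove the main theorem of EBD, for the algorithm as published, without using any theorem on CAD projection. In place of order-invariance we ask that each point of a cell be the centre of a complex disc along which every projection polynomial vanishes to a fixed order. The discs are ours to choose. By placing them very close to the constraint hypersurface we get a lifting theorem whose conclusion has the same form as its hypothesis, so it can simply be iterated. Analytic submanifolds, equisingularity and the distinction between the two reduced operators all drop out of the argument.

Several ingredients come from earlier work. The first step in the proof of Theorem~\ref{thm:lift} is the classical proof of the Puiseux with parameter theorem. \citet{MPP19} applied that theorem along monomial test curves to validate the method of \citet{Lazard1994}, and our handling of leading and constant coefficients follows their Corollary 4.2. Closest in spirit is the recent work of \citet{MBM26}, who measure order of vanishing within an auxiliary submanifold around a cell, and strengthen McCallum's results by applying them in local coordinates. Their theory may offer another route to the fully restricted operator. The step we contribute is to make the test curves themselves the object of the induction, and to extend them by formula (\ref{eq:section}).

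Section~\ref{sec:background} fixes terminology. The whole proof is in Sections~\ref{sec:lifting} and~\ref{sec:alg}, and Section~\ref{sec:example} illustrates it. Sections~\ref{sec:complexity} and~\ref{sec:degree} derive the complexity bounds, and Section~\ref{sec:summary} collects the restrictions that remain.

\section{Background Material}
\label{sec:background}

\subsection{CAD terminology}

The variables are ordered $x_1\prec\dots\prec x_n$, and the \emph{main variable} of a polynomial is the last one occurring in it. The point $\R^0$ is a cell. Given a cell $c\subseteq\R^{k-1}$, finitely many continuous semi-algebraic functions $\theta_1<\dots<\theta_r$ on $c$ cut $c\times\R$ into a \emph{stack}. Its cells are the graphs, called \emph{sections}, and the regions they separate, called \emph{sectors}. Thus every cell is a point or is homeomorphic to an open cube. A CAD of $\R^k$ consists of one stack over each cell of a CAD of $\R^{k-1}$.

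A cell is recorded by a sample point and an \emph{index}, which lists its position in each successive stack. Sections occupy the even positions.

A set of polynomials in $x_1,\dots,x_k$ is \emph{delineable} on $c$ if its real zeros over $c$ form the sections of a stack, with each polynomial vanishing on all or none of each section. This stack can then be read off from the real roots over the sample point. A polynomial $f$ is \emph{nullified} at $a\in\R^{k-1}$ if $f(a,x_k)$ is the zero polynomial.

\subsection{Projection operators}

At level $k$, contents, coefficients, discriminants and resultants are taken with respect to $x_k$. Zero polynomials are always discarded. The \emph{basis} of a set in $\Z[x_1,\dots,x_k]$ consists of those irreducible factors of its members that involve $x_k$, taken up to sign. For bases $L\subseteq B$ put
\begin{align*}
P(L)&=\coeff(L)\cup\disc(L)\cup\{\res(f,g): f,g\in L,\ f\ne g\},\\
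P_L(B)&=P(L)\cup\{\res(f,g): f\in L,\ g\in B\setminus L\},\\
P^*_L(B)&=P_L(B)\cup\coeff(B\setminus L)\cup\disc(B\setminus L).
\end{align*}
The last two are the fully restricted and semi-restricted operators. Both equal $P(B)$ when $L=B$. By irreducibility none of these discriminants and resultants is zero, and neither is the constant coefficient of $f\in B$ unless $f=\pm x_k$.

\section{Lifting with Test Discs}
\label{sec:lifting}

\subsection{Test families}

Let $\U=\{t\in\C:|t|<1\}$ and $\U^*=\U\setminus\{0\}$. For a cell $c$, let $\Oc$ be the ring of continuous functions $c\times\U\to\C$ that are holomorphic in $t$.

\begin{definition}
A function on $c\times\U^*$ is \emph{steady}, of \emph{order} $e\in\Z$, if it equals $t^eu$ where $u\in\Oc$ and $u(a,0)\neq0$ for all $a\in c$.

Let $c\subseteq\R^k$. A \emph{test family} on $c$ for a finite set $A$ of polynomials is a map $\gamma\in\Oc^k$ such that $\gamma(a,0)=a$ for all $a\in c$, and $p\circ\gamma$ is steady for all $p\in A$.
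\end{definition}

Products of steady functions are steady. A steady element of $\Oc$ vanishes on all of $c\times\{0\}$ or on none of it. As $c$ is connected, \emph{a test family for $A$ forces every member of $A$ to have constant sign on $c$}.

\begin{lemma}
\label{lem:steady}
Let $h:c\times\U^*\to\C\setminus\{0\}$ be continuous. Suppose that each $h(a,\cdot)$ is holomorphic on $\U^*$ and meromorphic at $0$. Then $h$ is steady.
\end{lemma}

\begin{proof}
The order of $h(a,\cdot)$ at $0$ is its winding number on the circle $|t|=1/2$. This is a continuous integer-valued function of $a$, hence a constant $e$. So $u=t^{-e}h$ extends holomorphically to $t=0$ with a non-zero value. Cauchy's formula on the same circle shows that the extension is continuous in $(a,t)$.
\end{proof}

\subsection{Extending a test family}

\begin{theorem}
\label{thm:lift}
Let $c\subseteq\R^{k-1}$ be a cell and $L\subseteq B$ bases at level $k$. Suppose that $c$ has a test family for a set $A\subset\Z[x_1,\dots,x_{k-1}]$ containing $P_L(B)$, and that at some point of $c$ no member of $L$ is nullified. Then $L$ is delineable on $c$. In its stack, each sector has a test family for $A\cup L$, and each section has a test family for $A\cup B$.
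\end{theorem}

\begin{proof}
Write $y=x_k$ and $X=c\times\U^*$, and let $\gamma$ be the test family. We may substitute $\varepsilon(a)t^N$ for $t$, for any continuous $\varepsilon:c\to(0,1]$ and integer $N\geq1$, since this preserves steadiness.

\smallskip\noindent\emph{Step 1: the roots along the discs.}
Write $\prod_{p\in A}p\circ\gamma=t^eu$ as in the definition. Let $\varepsilon(a)$ be the minimum of $1$ and the distance from $(a,0)$ to the zero set of $u$. After substituting $\varepsilon(a)t$ for $t$, no $p\circ\gamma$ with $p\in A$ has a zero in $X$. Since $P_L(B)\subseteq A$, the following holds for $f\in L$ at every point of $X$. The polynomial $f(\gamma,y)$ has full degree and simple roots, it shares no root with $g(\gamma,y)$ for $g\in B\setminus\{f\}$, and its roots are non-zero unless $f=\pm y$.

The roots of $f(\gamma,y)$ therefore form a finite covering of $X$. As $c$ is contractible, $\pi_1(X)$ is generated by a loop around $t=0$. Substituting $t^N$ for $t$, with $N$ the factorial of the largest degree in $L$, makes all these coverings trivial. So for each $f\in L$ we have
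\[
f(\gamma,y)=\lambda\prod_\eta(y-\eta),
\]
where $\lambda$ is steady and the roots $\eta$ are continuous on $X$ and holomorphic in $t$. Each $\lambda\eta$ satisfies a monic equation over $\Oc$, so is bounded as $t\to0$. Hence $\eta$ is meromorphic at $t=0$. By Lemma~\ref{lem:steady} the following functions are steady:
\begin{itemize}
\item each root $\eta$, apart from the root $0$ of $\pm y$;
\item the difference of any two distinct roots of members of $L$;
\item $f_y(\gamma,\eta)$ and $g(\gamma,\eta)$, for $\eta$ a root of $f\in L$ and $g\in B\setminus\{f\}$.
\end{itemize}

\noindent\emph{Step 2: the roots over the cell.}
Call a root \emph{finite} if it lies in $\Oc$. The other roots have negative order. Then
\[
f(\gamma,y)=w\prod_{\eta\text{ finite}}(y-\eta)\prod_{\eta\text{ not finite}}(1-y/\eta)
\]
with $w$ steady. As $t\to0$, the first product tends to a monic polynomial and the second tends to $1$. So $w$ has a finite limit, and
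\[
f(a,y)=w(a,0)\prod_{\eta\text{ finite}}\bigl(y-\eta(a,0)\bigr).
\]
The left side is non-zero for some $a$. Hence $w$ has order $0$, and $w(a,0)\ne0$ for every $a$.

The complex roots of the members of $L$ over $c$ are thus the continuous functions $\theta=\eta(\cdot,0)$, for $\eta$ finite. Since differences of roots are steady, any two of these functions agree everywhere or nowhere. If $\theta$ is real at $a_0$ then it is real near $a_0$, for otherwise its conjugate would be a different root tending to $\theta(a_0)$. The set where $\theta$ is real is therefore open and closed in $c$. So $L$ is delineable on $c$.

\smallskip\noindent\emph{Step 3: the new discs.}
At a point $(a,b)$ of a sector take the disc $t\mapsto(\gamma(a,t),b)$. The members of $L$ do not vanish on the sector, so they are steady of order $0$ along these discs.

A section is the graph of $\eta(\cdot,0)$ for a finite root $\eta$ of some $f\in L$. At its point over $a$ take the disc
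\begin{equation}
\label{eq:section}
t\mapsto\bigl(\gamma(a,t),\ \eta(a,t)+t^M\bigr),
\end{equation}
where $M$ exceeds the orders of $f_y(\gamma,\eta)$ and of all $g(\gamma,\eta)$ with $g\in B\setminus\{f\}$. By Taylor's formula,
\[
f(\gamma,\eta+t^M)\in t^M\bigl(f_y(\gamma,\eta)+t^M\Oc\bigr),\qquad
g(\gamma,\eta+t^M)\in g(\gamma,\eta)+t^M\Oc .
\]
By the choice of $M$ all these functions are steady.

In both cases the first $k-1$ coordinates are those of $\gamma$, so the members of $A$ remain steady.
\end{proof}

\section{Algorithm}
\label{sec:alg}

We restate Algorithm 1 of EBD, treating its base phase as a lift from $\R^0$. The designation of ECs is arbitrary there, and we regard it as part of the input.

\begin{algo}
\label{alg}
The input is a formula $\phi$ and sets $E_1,\dots,E_n$. Each $E_k$ is either empty, or holds one primitive polynomial with main variable $x_k$ that defines an EC for $\phi$.

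\emph{Projection.} Let $A_n$ be the set of polynomials in $\phi$. For $k=n,\dots,1$:
\begin{enumerate}
\item Let $B_k$ be the basis of $A_k\cup E_k$. Let $L_k$ be the basis of $E_k$ if $E_k\neq\emptyset$, and $L_k=B_k$ otherwise.
\item Let $A_{k-1}$ be the union of $\cont(A_k)$ with $P^*_{L_k}(B_k)$ if $2<k<n$, and with $P_{L_k}(B_k)$ otherwise.
\end{enumerate}

\emph{Lifting.} Let $\D_0=\{\R^0\}$. For $k=1,\dots,n$, form $\D_k$ by treating each $c\in\D_{k-1}$ as follows.
\begin{enumerate}
\setcounter{enumi}{2}
\item If $k>1$, $E_{k-1}\ne\emptyset$ and the index of $c$ ends in an odd number, take the single cell $c\times\R$, extending the index by $1$.
\item Otherwise, return FAIL if a member of $L_k$ is nullified at the sample point of $c$. If none is, form the indices and sample points of a stack from the real roots of $L_k$ over that point.
\end{enumerate}
Return the indices and sample points of $\D_n$.
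\end{algo}

The input is \emph{well-oriented} if the test in Step 4 never finds a nullified polynomial. The \emph{restricted variant} of the algorithm uses $P_{L_k}(B_k)$ for every $k$ in Step 2.

\begin{theorem}
\label{thm:main}
Algorithm~\ref{alg} returns FAIL if its input is not well-oriented. Otherwise it returns the indices and sample points of a truth-invariant CAD of $\R^n$ for $\phi$. The same holds for the restricted variant.
\end{theorem}

\begin{proof}
The first claim holds by definition, so suppose there is no failure. Call a cell of $\D_k$ \emph{live} if the $j$th entry of its index is even for every $j\le k$ with $E_j\neq\emptyset$, and \emph{dead} otherwise. We show by induction on $k$ that
\begin{quote}
\emph{$\D_k$ describes a CAD of $\R^k$, each live cell has a test family for $A_k$, and $\phi$ is false everywhere above each dead cell.}
\end{quote}
This holds for $k=0$, as $A_0$ consists of non-zero constants. Assume it for $k-1$ and let $c\in\D_{k-1}$.

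If $c$ is dead then so are the cells above it, and any stack with the recorded indices and sample points will do. In Step 4, for instance, take constant functions whose values are the roots found over the sample point.

If $c$ is live then Step 4 is used. In both variants $A_{k-1}\supseteq P_{L_k}(B_k)$, so Theorem~\ref{thm:lift} applies and the stack is that of $L_k$ over $c$. If $E_k\ne\emptyset$ its sectors are dead, and $\phi$ is false above them because the constraint polynomial, being primitive, vanishes only where a member of $L_k$ does. Each of the other cells is a section, or a sector with $L_k=B_k$, and so has a test family for $A_{k-1}\cup B_k$. This is also a test family for $A_k$, since each member of $A_k$ is, up to sign, its content times a product of members of $B_k$. The induction is complete.

For $k=n$ we conclude that on each cell either $\phi$ is false or all its polynomials have constant sign.
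\end{proof}

\begin{remark}
Two points left implicit in EBD cause no trouble here. First, McCallum's theorem on discriminants assumes that the polynomial is not nullified, and the algorithm does not test this for $B_k\setminus L_k$. Theorem~\ref{thm:lift} needs no such assumption. Second, Step 4 can be reached over a dead cell, where $L_k$ need not be delineable. This is why we specified the stacks over such cells.
\end{remark}

\section{Worked Example}
\label{sec:example}

Take $x\prec y\prec z\prec w$ and $g=y^2+xz$, and let $\phi$ be $w^2-g=0\land z=0$ with both equations designated. Up to constants, the restricted variant finds $A_3=\{z,g\}$ and $A_2=\{y^2\}$. It leaves the $x$-axis undivided and returns 19 cells. The semi-restricted operator adds the coefficient $x$ of $g$, which gives 57 cells.

Consider the live cell $y=z=0$ of the smaller CAD. On it the discriminant $4g$ of $w^2-g$ has order of vanishing $2$ at the origin and $1$ elsewhere. So order-invariance fails, and McCallum's theorem does not apply.

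Our construction first gives the discs $(x,t)$ on the cell $y=0$. Since $g(x,t,0)=t^2$, formula (\ref{eq:section}) with $M=3$ extends them to $(x,t,t^3)$. Along these discs $g=t^2(1+xt)$ is steady. For small $t$ the roots in $w$ are $\pm t\sqrt{1+xt}$, and at $t=0$ they merge into the single section $w=0$.

\section{Complexity Analysis}
\label{sec:complexity}

From now on $\phi$ has $m$ polynomials of degree at most $d\geq1$. Unless qualified, \emph{degree} means the largest degree in any one variable. Following \citet{BDEMW16} and EBD, the \emph{combined degree} of a set is the degree of the product of its members.

\subsection{One projection}

\begin{lemma}
\label{lem:degree}
Let $A_k$ have combined degree at most $\delta$ and members of degree at most $\beta$. Let the polynomial in $E_k$, if there is one, have degree at most $e$. Then $A_{k-1}$ has combined degree at most
\[
\begin{array}{ll}
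\delta(\delta+2\beta)&\text{if }E_k=\emptyset,\\
2e\delta+3e^2&\text{if }E_k\neq\emptyset\text{ and }P_{L_k}\text{ is used},\\
2e\delta+3e^2+3\beta\delta&\text{if }E_k\neq\emptyset\text{ and }P^*_{L_k}\text{ is used}.
\end{array}
\]
If $E_k=\emptyset$ or $e\le\beta$, its members have degree at most $2\beta^2$.
\end{lemma}

\begin{proof}
Fix $i<k$, and let $r_p$ and $q_p$ be the degrees of $p\in B_k$ in $x_k$ and $x_i$. In $x_i$, the resultant of $p$ and $p'$ has degree at most $r_pq_{p'}+r_{p'}q_p$, the discriminant of $p$ at most $(2r_p-2)q_p$, and each of the $r_p+1$ coefficients at most $q_p$. This gives the last claim. It also shows that the discriminant and coefficients of $p$ contribute at most $3r_pq_p$ in total, and so $P(G)$ contributes at most $\sum_{p\in G}q_p\bigl(2r_p+\sum_{p'\in G}r_{p'}\bigr)$ for any $G\subseteq B_k$.

Over the basis of $A_k$, the $r_p$ sum to at most $\delta$, and so do the $q_p$ together with the degrees of the contents. This proves the first bound. Over the basis of $E_k$ both sums are at most $e$. So $P(L_k)$ contributes at most $3e^2$, the other resultants and the contents at most $2e\delta$, and the additions in $P^*_{L_k}$ at most $3\beta\delta$.
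\end{proof}

\subsection{Counting cells}

\begin{theorem}
\label{thm:count}
Let $1\le\ell\le n$ and $s=n-\ell$. Suppose that $E_k\neq\emptyset$ exactly for $k>s$, with degree at most $e_k$, and put $\Pi=e_{s+1}\cdots e_n$. Consider two cases.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg} is used and $e_k=\frac12(2d)^{2^{n-k}}$. Put $\Delta=\frac12\,3^\ell m(2d)^{2^\ell}$.
\item[(b)] The restricted variant is used, $e_n=d$, and $e_{k-1}\le5e_k^2$ for $k>s+1$. Put $\Delta=2\cdot5^\ell md\,\Pi$.
\end{itemize}
In either case, for well-oriented input,
\begin{equation}
\label{eq:count}
|\D_n|\le\Bigl(1+2\sum_{k=s+1}^{n}e_{s+1}\cdots e_k\Bigr)\prod_{j=0}^{s-1}\bigl((2\Delta)^{2^j}+1\bigr)
\le(4\ell+2)\,\Pi\,(2\Delta)^{2^s-1}.
\end{equation}
\end{theorem}

\begin{proof}
We first check that $A_s$ has combined degree at most $\Delta$ and members of degree at most $\Delta/2$.

In case (a) put $\beta_k=\frac12(2d)^{2^{n-k}}$, so that $\beta_{k-1}=2\beta_k^2$. For $k\geq s$ the members of $A_k$ have degree at most $\beta_k$, and the combined degree is at most $\delta_k=3^{n-k}m\beta_k$. Indeed, Lemma~\ref{lem:degree} gives at most $5md^2\le\delta_{n-1}$ at the first step, and at most $5\beta_k\delta_k+3\beta_k^2\le6\beta_k\delta_k=\delta_{k-1}$ at later steps. Finally $\delta_s=\Delta\geq3\beta_s$.

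In case (b) put $\delta_n=md$ and $\delta_{k-1}=5e_k\delta_k$. By induction $e_k\le\delta_k$, so by Lemma~\ref{lem:degree} the combined degree of $A_k$ is at most $\delta_k$. Finally $\delta_s=\Delta/2$.

By the same lemma, each further projection preserves the property just checked, with $2\Delta^2$ in place of $\Delta$. So a stack at level $s-j$ has at most $(2\Delta)^{2^j}+1$ cells, and the product in (\ref{eq:count}) bounds $|\D_s|$. At a level $k>s$ only live cells are split. Each yields at most $e_k$ live cells and raises the total by at most $2e_k$. This proves the first inequality. The second follows because the product equals $\sum_{i<2^s}(2\Delta)^i$.
\end{proof}

In case (a) the dominant term of the middle expression in (\ref{eq:count}) is
\begin{equation}
\label{eq:dominant}
2\,\Pi\,(2\Delta)^{2^s-1}=2^{1-\ell}\,(2d)^{2^n-1}\,(3^\ell m)^{2^{n-\ell}-1}.
\end{equation}

\begin{remark}
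\label{rem:offbyone}
The degrees $e_k$ in (a) are those assumed in EBD, whose Theorem 7 gives the dominant term as $2^{-\ell}(2d)^{2^n-1}(3^\ell m)^{2^{n-\ell}-2}$. That derivation also lifts with an EC at level $n-\ell$, so it uses $\ell+1$ constraints. Given $\ell+1$ constraints, (\ref{eq:dominant}) is at most their expression, because $3^{\ell+1}m\le(3^\ell m)^2$. Given only $\ell$, their expression is too small. For $n=2$ and $\ell=d=1$ it does not depend on $m$, yet $x_2=0\land(x_1=1\lor\dots\lor x_1=m-1)$ needs at least $m-1$ cells.
\end{remark}

\section{Controlling Degree Growth}
\label{sec:degree}

The exponent of $d$ in (\ref{eq:dominant}) still involves $2^n$. Case (b) avoids this when the ECs have moderate degree. EBD propose to take ECs of degrees $d,4d^2,27d^3,\dots$ from a Gr\"obner basis. We check directly that primitive ECs of these degrees exist. We use standard dimension theory and B\'ezout's inequality: $j$ polynomials of total degree at most $D$ have at most $D^j$ isolated common zeros in $\C^j$ \citep[Section 12.3]{Fulton}.

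\begin{lemma}
\label{lem:ecs}
Let $f_1,\dots,f_\ell\in\Z[x_1,\dots,x_n]$ have degree at most $d$. Suppose that their common zero set $V\subseteq\C^n$ is non-empty and has finite fibres over $(x_1,\dots,x_{n-\ell})$. Then for $1\le j\le\ell$ there is a primitive integer polynomial, with main variable $x_{n-j+1}$ and degree at most $(jd)^j$, that vanishes on $V$.
\end{lemma}

\begin{proof}
Put $k=n-j+1$ and let $\pi$ be the projection of $\C^n$ onto $\C^{k-1}$. Pick a point on each irreducible component of $V$. The fibres of $\pi$ through these points have dimension $j$ and meet $V$ in finite sets. So $j$ sufficiently general integer linear combinations $g_1,\dots,g_j$ of the $f_i$ cut these fibres down, one dimension at a time, to finite sets.

Let $\mathcal W$ be the set of components of $\{g_1=\dots=g_j=0\}$ that have dimension $k-1$ and dominate $\C^{k-1}$. Each component of $V$ lies in a component of this zero set that has dimension at least $k-1$ and a non-empty finite fibre under $\pi$. By the theorem on fibre dimension, that component belongs to $\mathcal W$.

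The image in $\C^k$ of each $W\in\mathcal W$ is dense in an irreducible hypersurface whose equation involves $x_k$. Let $h$ be the product of the distinct equations so obtained. It vanishes on $V$. As $\mathcal W$ is stable under conjugation over $\mathbb Q$, we may scale $h$ to be a primitive integer polynomial.

Fix $i\le k$ and give generic values to the other variables among $x_1,\dots,x_k$. Then $h$ has $\deg_{x_i}h$ distinct roots. By genericity each is the $x_i$-coordinate of a point lying on some $W\in\mathcal W$ and on no other component, and this point is an isolated zero of $g_1,\dots,g_j$ in the $j$ unknowns $x_i,x_{k+1},\dots,x_n$. The total degrees in these unknowns are at most $jd$, so $\deg_{x_i}h\le(jd)^j$.
\end{proof}

\begin{corollary}
\label{cor:degree}
Suppose that $\phi$ implies $f_1=\dots=f_\ell=0$, with the $f_i$ as in Lemma~\ref{lem:ecs}, and designate the $\ell$ ECs it provides. Put $T=\ell(\ell+1)/2$. If the input is well-oriented, the restricted variant returns a truth-invariant CAD with at most
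\[
(4\ell+2)(\ell d)^T\bigl(4\cdot5^\ell md\,(\ell d)^T\bigr)^{2^{n-\ell}-1}
=m^{2^{n-\ell}-1}\,(2\ell d)^{O(\ell^2\,2^{n-\ell})}
\]
cells.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:main} and~\ref{thm:count}(b) with $e_{n-j+1}=(jd)^j$. The hypothesis on the $e_k$ holds because $(j+1)^{j+1}\le5j^{2j}$ for $j\geq1$, and we have $\Pi\le(\ell d)^T$.
\end{proof}

\begin{remark}
The exponent of $d$ here is $(T+1)2^{n-\ell}-1$, which has the same leading term as the estimate in Section 8.2 of EBD. As in Remark~\ref{rem:offbyone}, that estimate uses $\ell+1$ constraints. The product displayed there has exponent $(T+1)2^{n-\ell}-T+\ell-1$, and with $\ell+1$ constraints ours is no larger. The closed form printed after that product is smaller by $\ell+1$ and is not a valid bound: for $n=2$ and $\ell=1$ it gives exponent $1$, whereas $f(x_1)=g(x_2)=0$ can have $d^2$ real solutions.
\end{remark}

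\section{Caveats and Summary}
\label{sec:summary}

We keep the restrictions of EBD. Designated ECs must be primitive, and the algorithm fails if a lifting polynomial is nullified. The complexity bounds count cells, and they assume that the ECs lie in the last variables. Corollary~\ref{cor:degree} concerns the restricted variant, not the algorithm as published, and we do not claim that a Gr\"obner basis contains the polynomials of Lemma~\ref{lem:ecs}.

Within these limits, the correctness of CAD with several ECs follows from one lifting theorem. Test discs over a cell extend to each section of a constraint, provided they are chosen close enough to it, and for the other polynomials only the resultants with the constraint are needed. The extra discriminants and coefficients of the semi-restricted operator can therefore be left out, and this is what brings the degrees under control.

\end{document}
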